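# THE ENDPOINT OF THE EXACT DUAL DESCENT FOR $\ell^1$ MINIMIZATION IS COMPLETE FOR EXPONENTIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tendero, Ciril, Darbon and Serna minimize the $\ell^1$ norm under the constraints $Au=b$ by following, from the origin, the steepest descent trajectory of the dual problem. We determine the worst-case cost of finding exactly where this trajectory ends, for rational data. Deciding whether a given column of $A$ is active at the endpoint is EXPTIME-complete, although an $\ell^1$ minimizer can be found in polynomial time. If the data have $L$ bits and the trajectory has $K$ affine pieces, then for every $\varepsilon>0$ the endpoint can be computed in time $K^{1+\varepsilon}L^{O(1)}$, and no deterministic multitape Turing machine decides the question in time $K^{1-\varepsilon}L^{O(1)}$. For a fixed number $m$ of rows, the optimal exponent of $L$ is $m/2+O(1)$. These lower bounds use no unproved complexity assumption. They hold because, on specially built matrices, the iterates have exponentially many digits and these digits store the tape of a Turing machine.

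**Key words.** Compressive sensing, $\ell^1$ minimization, Inverse scale space, Maximal monotone operator, Bit complexity, EXPTIME-completeness.

**AMS subject classifications.** 34A60, 68Q17, 90C05, 90C60.

## 1. Introduction.

In compressive sensing, a sparse vector is recovered from $m$ linear measurements, most often by solving

$$\min_{u\in\mathbb R^n}\|u\|_{\ell^1}\quad\text{s.t.}\quad Au=b. \tag{$P_{\ell^1}$}$$

Tendero, Ciril, Darbon and Serna [26] solve $(P_{\ell^1})$ through its dual. Their algorithm, which we call the *exact descent*, computes the break points $\lambda_0=0,\lambda_1,\dots,\lambda_K$ of the dual steepest descent trajectory. It then solves a sign-constrained least squares problem on the columns active at $\lambda_K$. Their termination proof gives $K\le4^n$, and they close by asking whether exact or approximate trajectories are computationally preferable.

The same trajectory underlies the adaptive inverse scale space method [4] and the saddle-to-saddle dynamics of diagonal linear networks [23]. The method has been extended to the lasso [17] and to linear and quadratic programs [18]. Long trajectories are known for this family of methods: see [21] for the gravitational method of [5], [17, Appendix B.4] for the extension of the exact descent, and [19] for the lasso path.

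A long trajectory does not rule out a shortcut to its end. We therefore ask i) how many digits the exact iterates can have, and ii) how fast *any* algorithm can find the columns active at $\lambda_K$.

For the first question, we give data of size polynomial in $m$ for which $\lambda_K$ has $2^{\Omega(m)}$ digits. For the second, we prove that deciding whether one given column is active at $\lambda_K$ is EXPTIME-complete. Up to polynomial factors in the input size, the worst-case time needed lies between $K^{1-\varepsilon}$ and $K^{1+\varepsilon}$. These results concern the dual solution selected by the exact descent. They do not make $(P_{\ell^1})$ itself hard, since it is a linear program.

The closest earlier results that we know concern the simplex method. Predicting its path is NP-hard [8] and, for several pivot rules, PSPACE-complete [1, 9]. PSPACE-hardness is also known for homotopy methods [11] and online gradient descent [6]. A simplex iterate is determined by a basis and has polynomial size, which keeps these pivot rules within PSPACE. An iterate of the exact descent may lie inside a face, at a position that depends on the whole past. This is what allows us to reach EXPTIME, and hence unconditional lower bounds on time.

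General systems with piecewise constant velocity can simulate Turing machines [3]. Such simulations expand distances to read the tape and return repeatedly to the same regions. Here the flow is nonexpansive and travels inside each face at most once. We deal with the first obstacle by shrinking the whole computation at every step, and with the second by driving it with a clock that has exponentially many faces.

**Outline of the paper.** Section 2 states the main results and gives the algorithm that attains the upper bound. Section 3 builds the hard instances and states the intermediate results. Section 4 gives a small explicit family, and section 5 concludes. Proofs are in section 6, notation in section 7, and the published results that we use in section 8.

## 2. The Cost of the Exact Descent.

Throughout, $A\in\mathbb Q^{m\times n}$ has full row rank and columns $a_1,\dots,a_n$, and $b\in\mathbb Q^m$ is nonzero. We write $L$ for the binary length of $(A,b)$. Time is measured on deterministic multitape Turing machines.

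Let $\mathcal A=\{\pm a_1,\dots,\pm a_n\}$. The dual of $(P_{\ell^1})$ is the minimization of

$$g(\lambda)=\langle b,\lambda\rangle+\chi_C(\lambda),\qquad C=\{\lambda:\langle a,\lambda\rangle\le1\ \ \forall a\in\mathcal A\}.$$

For $\lambda\in C$ we have $\partial g(\lambda)=b+\operatorname{cone}\{a\in\mathcal A:\langle a,\lambda\rangle=1\}$. The exact descent starts at $\lambda_0=0$ and iterates

$$d_k=-\Pi_{\partial g(\lambda_k)}(0),\qquad 
\lambda_{k+1}=\lambda_k+\Big(\min_{a\in\mathcal A,\ \langle a,d_k\rangle>0}\frac{1-\langle a,\lambda_k\rangle}{\langle a,d_k\rangle}\Big)d_k \tag{2.1}$$

until $d_K=0$. The iterates are the break points of the solution to

$$\dot\lambda(t)\in-\partial g(\lambda(t)),\qquad\lambda(0)=0 \tag{2.2}$$

(see theorem 8.1). A column $a_j$ is *active* at $\lambda$ if $|\langle a_j,\lambda\rangle|=1$. We study the following decision problem.

> **FINAL COLUMN.** Given $A$ and $b$, is $a_1$ active at $\lambda_K$?

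**THEOREM 2.1 (Completeness).** *FINAL COLUMN is EXPTIME-complete under polynomial-time many-one reductions.*

**THEOREM 2.2 (Optimal dependence on the number of iterations).** *There is an absolute constant $c$ such that the following hold for every $\varepsilon\in(0,1)$.*

1. *The point $\lambda_K$ and its active columns can be computed exactly in time $O(K^{1+\varepsilon}L^c)$.*
2. *For every constant $c'$, no algorithm decides FINAL COLUMN in time $O(K^{1-\varepsilon}L^{c'})$, and none decides it in time $O(2^{n/4}L^{c'})$.*

**THEOREM 2.3 (Fixed number of measurements).** *There is an absolute constant $c$ such that, for every fixed $m\ge2c$, FINAL COLUMN for matrices with $m$ rows can be decided in time $O(L^{m/2+c})$ and cannot be decided in time $O(L^{m/2-c})$.*

*Proof of theorems 2.1–2.3.* See section 6.8. ∎

For comparison, standard estimates show that approximating the endpoint requires little memory.

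**PROPOSITION 2.4 (Approximate endpoint).** *A point within distance $2^{-P}$ of $\lambda_K$ can be computed in space polynomial in $L+P$.*

*Proof.* See section 6.9. ∎

In contrast, by theorem 2.1, no implementation working in polynomial space always finds the final active columns of the exact descent, unless PSPACE = EXPTIME.

We now give the algorithm behind the upper bounds. Represent $\lambda\in C$ by an integer vector $X=(X_0,X_0\lambda)$ with $X_0>0$. Once $d_k$ and the first minimizing $a$ in (2.1) are known, the update is affine in $\lambda$. After clearing denominators it reads $X\mapsto EX$ for an integer matrix $E$, which we call the *matrix of the iteration*. When $d_k=0$ we take $E=I$.

Applying these matrices one at a time gives only the bound $K^2L^{O(1)}$, because $X$ grows. Algorithm 2.1 avoids this cost. It combines the recursion of the half-gcd algorithm [24] with the rounding of Frank and Tardos [10].

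> **Algorithm 2.1.** ADVANCE$(X,k)$, for $k$ a power of two.
>
> **Output:** the product of the matrices of the first $k$ iterations started from $X$.
>
> 1. Compute the vector $X'$ of lemma 3.7 from $X$, with $H=2^{kB}$. Here $B=L^{O(1)}$ is defined in section 6.7.
> 2. If $k=1$, perform one iteration from $X'$ and return its matrix.
> 3. Set $E_1:=$ ADVANCE$(X',k/2)$ and $E_2:=$ ADVANCE$(E_1X',k/2)$.
> 4. Return $E_2E_1$.

## 3. From Turing Machines to Trajectories of a Maximal Monotone Operator.

We first express a computation as a cycle of projections onto half-spaces. We then build a polyhedron whose steepest descent trajectory runs this cycle many times, and write it in the form (2.2).

For $v\ne0$, let

$$\pi_v(x)=x-\langle v,x\rangle_+\,v/\|v\|^2$$

be the projection onto $\{x:\langle v,x\rangle\le0\}$. A *program* consists of nonzero vectors $v_1,\dots,v_r\in\mathbb Z^N$ spanning $\mathbb R^N$ and a nonzero vector $v_*\in\mathbb Z^N$. Its *round map* is $\Phi=\pi_{v_r}\circ\dots\circ\pi_{v_1}$. An *input* is a vector $x_0\in\mathbb Q^N$ such that

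$$\|v\|\,\|x_0\|\le1/4\qquad\text{for all }v\in\{v_1,\dots,v_r,v_*\}. \tag{3.1}$$

**PROPOSITION 3.1 (Projections run Turing machines).** *For every multitape Turing machine $U$ there are a program, a constant $C_U$, and a polynomial-time map from words $\omega$ to inputs $x_0$ of $O(|\omega|+1)$ bits, such that for all $T\ge1$:*

1. *if $U$ accepts $\omega$ within $T/C_U$ steps, then $\langle v_*,\Phi^T(x_0)\rangle>0$;*
2. *if $U$ does not accept $\omega$, then $\langle v_*,\Phi^T(x_0)\rangle<0$.*

*Proof.* See section 6.1. ∎

**The polyhedron.** Fix a program, an input, an integer $D\ge1$ and an even integer $q\ge2$. Set

$$T=q^D/2,\qquad R=2r+2,\qquad R_i=Rq^{D-i},\qquad\gamma_i=4R^2q(8q)^{D-i}\quad(0\le i\le D),\qquad M=2\gamma_0 .$$

For $1\le i\le D$, define the convex functions

$$F_i^+(\theta)=\theta+2\sum_{\substack{0<j<q\\ j\text{ even}}}(\theta-jR_i)_+,\qquad 
F_i^-(\theta)=2\sum_{\substack{0<j<q\\ j\text{ odd}}}(\theta-jR_i)_+ .$$

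Together they have $q+1$ affine pieces, with slopes in $[0,q]$. On $[0,R_{i-1}]$, their difference is the triangle wave $\operatorname{dist}(\theta,2R_i\mathbb Z)$. For $0\le l\le R-1$, let $h_l(\theta)=l\theta-l(l+1)/2$. Since $h_l-h_{l-1}=\theta-l$, the largest of these functions on $[l,l+1]$ is $h_l$.

The variable is $z=(\zeta,y_1^+,y_1^-,\dots,y_D^+,y_D^-,w,p,x)$, where $x\in\mathbb R^N$ and the other entries are scalars. We use the linear forms

$$\tau=\theta_0=\zeta/M,\qquad\theta_i=y_i^+-y_i^-\quad(1\le i\le D),\qquad\theta=\theta_D .$$

The constraints are

$$y_i^\pm\ge F_i^\pm(\theta_{i-1})\qquad(1\le i\le D), \tag{3.2}$$

$$w\ge h_l(\theta)\qquad(0\le l\le R-1), \tag{3.3}$$

$$\theta-1\le p\le\theta, \tag{3.4}$$

$$\langle v_j,x\rangle\le\phi_j:=\big(w-h_{2j}(\theta)\big)+(p-\theta+1)\qquad(1\le j\le r), \tag{3.5}$$

$$\langle v_*,x\rangle\le\phi_*:=R_0-\tau, \tag{3.6}$$

$$\tau\le R_0. \tag{3.7}$$

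In (3.2) there is one linear inequality per affine piece. We write each inequality as $s_c(z)\ge0$, where the slack $s_c$ is the larger side minus the smaller side.

The constraints (3.2) form a clock in the manner of the deformed products of [2]: they make $\theta$ oscillate $T$ times. The variable $p$ is the play operator of hysteresis theory [15]. It records whether $\theta$ is rising or falling. The constraints (3.5) then perform the projections in order each time $\theta$ rises.

Let $z_0=(0,\dots,0,x_0)$. Let $f$ be the vector with entry $1$ on $\zeta$, entry $-\gamma_i$ on both $y_i^+$ and $y_i^-$, entry $-R$ on $w$, and zero entries on $p$ and $x$.

**LEMMA 3.2 (A feasible curve).** *There is a continuous curve $z(\tau)$, $0\le\tau\le R_0$, starting at $z_0$ and made of at most $(5r+4)T+1$ affine pieces, along which $0\le s_c\le M$ for every $c$. At its end, $x=\pi_{v_*}(\Phi^T(x_0))$. If $\langle v_*,\Phi^T(x_0)\rangle>0$, then (3.6) is tight at the end. If $\langle v_*,\Phi^T(x_0)\rangle<0$, then (3.6) is never tight.*

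*Proof.* See section 6.2. ∎

The next lemma shows that the descent follows this curve exactly. An approximation would not suffice, since $\Phi^T(x_0)$ can be exponentially small in $T$.

**LEMMA 3.3 (The curve is a descent trajectory).** *The curve constructed in lemma 3.2 can be traversed at a constant positive speed on each piece, and then held at its end, so that at all but finitely many times*

$$\dot z=f+\sum_c\mu_c\nabla s_c,\qquad\mu_c\ge0,\qquad\mu_cs_c(z)=0,\qquad\sum_c\mu_c\le4M. \tag{3.8}$$

*Proof.* See section 6.3. ∎

**The instance.** Put $G=4M$ and $\Gamma=G(G+1)$. The matrix $A$ has the column $a_\circ=(1,0)$ and one column $a_c$ for each inequality, with the column of (3.6) placed first:

$$a_c=\Big(1-\frac{s_c(z_0-f/\Gamma)}G,\ -\frac{\nabla s_c}G\Big),\qquad b=-(\Gamma,f). \tag{3.9}$$

**PROPOSITION 3.4 (The exact descent runs the program).** *The matrix (3.9) has full row rank, and*

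$$m=2D+N+4,\qquad n=D(q+1)+3r+7,\qquad K\le(5r+4)T+2 .$$

*The last $N$ coordinates of $\lambda_K$ are $\pi_{v_*}(\Phi^T(x_0))-x_0$. The first column is active at $\lambda_K$ if $\langle v_*,\Phi^T(x_0)\rangle>0$, and is never active if $\langle v_*,\Phi^T(x_0)\rangle<0$.*

*For a fixed program and an input of $\beta$ bits, the entries of $(A,b)$ have $O(D\log q+\beta)$ bits and can be computed in time polynomial in $D$, $q$ and $\beta$.*

*Proof.* See section 6.4. ∎

*Remark 3.5.* The inverse scale space method [4] writes $\dot\lambda=Au(t)-b$ with $u(t)$ supported on the active columns. When $\langle v_*,\Phi^T(x_0)\rangle>0$, the block $x$ moves during the last piece, and the first column is the only active one with a nonzero $x$ block. Hence $u_1(t)\neq0$ there. Our reduction therefore also shows that deciding whether $u_1(t)$ is ever nonzero is EXPTIME-hard.

**Upper bounds.** Three statements give the matching upper bounds. The bound $2^n$ in the first appears in [23] for columns in general position.

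**LEMMA 3.6 (Number of iterations).** *We have $K\le2^n$. For fixed $m$, we have $K=O(n^{\lfloor m/2\rfloor})$.*

*Proof.* See section 6.5. ∎

**LEMMA 3.7 (Frank–Tardos rounding in almost linear time).** *Let $X\in\mathbb Z^{m+1}$ have entries of at most $\beta$ bits, let $H\ge2$ be an integer, and fix $\varepsilon\in(0,1)$. In time $O(m^{O(1)}(\beta+\log H)^{1+\varepsilon})$ one can compute $X'\in\mathbb Z^{m+1}$, with entries of $m^{O(1)}\log H$ bits, such that*

$$\operatorname{sign}\langle\xi,X'\rangle=\operatorname{sign}\langle\xi,X\rangle\qquad\text{for all }\xi\in\mathbb Z^{m+1}\text{ with }\|\xi\|_{\ell^1}\le H .$$

*Proof.* See section 6.6. ∎

**PROPOSITION 3.8 (Validity of algorithm 2.1).** *Fix $\varepsilon\in(0,1)$. Started at $X=(1,0)$, algorithm 2.1 returns the stated product in time $O(k^{1+\varepsilon}L^{O(1)})$. The entries of this product have $kL^{O(1)}$ bits.*

*Proof.* See section 6.7. ∎

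## 4. An Explicit Family.

A program with two projections already answers question i). Take

$$N=r=2,\qquad v_1=(1,-1),\quad v_2=(0,1),\quad v_*=(-1,0),\quad x_0=(1/8,0).$$

**PROPOSITION 4.1 (Long outputs and short steps).** *For this program, (3.9) is an instance with $m=2D+6$, $n=D(q+1)+13$ and entries of $O(D\log q)$ bits. With $T=q^D/2$, one coordinate of $\lambda_K$ has denominator $2^{T+3}$ in lowest terms, and for some $k$*

$$0<\|\lambda_{k+1}-\lambda_k\|\le72\,q\,(8q)^D\,2^{-T}.$$

*Proof.* See section 6.10. ∎

For $q=2$, the denominator has $2^{\Omega(m)}$ digits. With $D=12$, the matrix is $30\times49$ and one step is shorter than $2^{-1992}$, which is below the smallest positive double precision number. For fixed $D$ and growing $q$, the denominator has $\Omega(n^{m/2-3})$ digits.

## 5. Conclusion.

On rational data, the final active columns of the exact descent are complete for exponential time. In the worst case, the best running time is almost linear in the number of iterations, up to polynomial factors in the input size. No acceleration that preserves the exact endpoint can therefore run in polynomial time. Approximating the endpoint takes polynomial space, whereas writing it down as a vector of fractions can take exponential space. This is a worst-case answer to the closing question of [26].

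The instances rely on exact relations between the entries of $A$. We make no claim about random matrices or matrices with the restricted isometry property.

## 6. Appendix.

### 6.1. Proof of proposition 3.1.

*Step 1. A piecewise linear step map.* This step follows Siegelmann and Sontag [25]. Replace each tape by two binary stacks, at the cost of a constant factor $C_U$ in time. The resulting machine has $\kappa$ stacks. At each step it reads its state and the top of each stack ($0$, $1$ or empty). It then changes state and, on each stack, pushes, pops or does nothing. It has a single accepting state, and halting configurations are left unchanged.

Encode a stack $\omega_1\omega_2\cdots$, with top $\omega_1$, by

$$\eta=\sum_i(2\omega_i+1)4^{-i}\in\{0\}\cup[1/4,1/2)\cup[3/4,1).$$

The *code* of a configuration consists of these $\kappa$ numbers, the indicator vector of the state, a unit coordinate equal to $1$, and scratch coordinates equal to $0$.

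Let $\operatorname{sat}(t)=t_+-(t-1)_+$. Then $\operatorname{sat}(4\eta)$ indicates a nonempty stack, and $\operatorname{sat}(4\eta-2)$ indicates that the top is $1$. The indicators of the three possible tops are affine combinations of these two. A *situation* $\varsigma$ is a state together with a top for each stack. Its indicator is $I_\varsigma=(\Sigma_\varsigma-\kappa)_+$, where $\Sigma_\varsigma$ is the sum of the $\kappa+1$ corresponding indicators.

In situation $\varsigma$, the next value of a given stack or state coordinate is an affine function $\Lambda_\varsigma$ of the code. It is one of

$$0,\quad1,\quad\eta,\quad(\eta+1)/4,\quad(\eta+3)/4,\quad4\eta-1,\quad4\eta-3 .$$

This function is nonnegative in situation $\varsigma$ and is at most $4$ on every code. The next value is therefore

$$\sum_\varsigma\big(\Lambda_\varsigma-4(1-I_\varsigma)\big)_+ .$$

Replace all additive constants by multiples of the unit coordinate, and evaluate each positive part in its own scratch coordinate. A last linear map writes the results and clears the scratch coordinates. We obtain a map $\Psi:\mathbb R^{N_0}\to\mathbb R^{N_0}$ that sends each code to the next one. It is a finite composition of rational linear maps and of maps replacing one coordinate by its positive part.

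*Step 2. Realization by projections.* Let $N=N_0^2+5N_0$, and write

$$x=(\xi,\xi^1,\dots,\xi^{N_0},o^1,\dots,o^{N_0}),\qquad \xi,\xi^i\in\mathbb R^{N_0},\quad o^i\in\mathbb R^4 .$$

Call a map $W$ of $\mathbb R^{N_0}$ *realizable* if some composition of maps $\pi_v$, with integer $v$, sends $(\xi,0)$ to $(\delta W(\xi),0)$ for all $\xi$, where $\delta>0$ is a constant. Each $\pi_v$ is positively homogeneous, so compositions of realizable maps are realizable. Taking the positive part of coordinate $i$ is realized by $\pi_{-e_i}$.

The projection onto $v^\perp$ is $\pi_{-v}\circ\pi_v$. By using an orthogonal integer basis of the complement, we can thus project onto any rational subspace. Products of orthogonal projections are characterized in [16]; we need the following rational construction.

Let $W$ be a rational linear map. After scaling, its rows $W_i$ are integer vectors. By the four-square theorem, choose $O_i\in\mathbb Z^4$ such that $1+\|W_i\|^2+\|O_i\|^2$ has a value $\Delta$ independent of $i$. Starting from $(\bar\xi,0)$, perform these projections.

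1. Project onto $\{\xi=\xi^1=\dots=\xi^{N_0}\}$. Each of these blocks becomes $\bar\xi/(N_0+1)$.
2. Project onto $\{\xi=0\}$.
3. For each $i$, project onto $\{\xi_i=\langle W_i,\xi^i\rangle+\langle O_i,o^i\rangle\}$. These hyperplanes involve disjoint sets of coordinates, so $\xi_i$ becomes $\langle W_i,\bar\xi\rangle/((N_0+1)\Delta)$.
4. Project onto $\{\xi^i=0,\ o^i=0\text{ for all }i\}$.

Thus $W$ is realizable. The normals used in items 2 and 4 span $\mathbb R^N$.

*Step 3. Conclusion.* It follows that $\Psi$ is realized by a round map $\Phi$, with some factor $\delta>0$. Codes have entries in $[0,1]$. Let $\langle v_*,\cdot\rangle$ be twice the accepting coordinate minus the unit coordinate. Let $x_0$ be the initial code, padded with zeros and multiplied by a fixed positive rational small enough for (3.1).

Then $\Phi^T(x_0)$ is a positive multiple of the padded code after $T$ steps. On that code, $\langle v_*,\cdot\rangle$ equals $1$ if the state is accepting and $-1$ otherwise. ∎

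### 6.2. Proof of lemma 3.2.

*Step 1. The clock.* Set $\zeta=M\tau$, then $y_i^\pm=F_i^\pm(\theta_{i-1})$ for $i=1,\dots,D$, and $w=\max_lh_l(\theta)$. The function $\operatorname{dist}(\cdot,2R_i\mathbb Z)$ is even, and $2R_{i-1}$ is one of its periods. By induction,

$$\theta_i=\operatorname{dist}(\tau,2R_i\mathbb Z).$$

Since $R_0=2RT$, the parameter interval splits into $T$ rounds. In each round, $\theta$ rises from $0$ to $R$ and falls back to $0$ at unit rate.

Set $p=(\theta-1)_+$ while $\theta$ rises and $p=\min(\theta,R-1)$ while it falls. This function is continuous. The constraints (3.2)–(3.4) and (3.7) hold.

*Step 2. The functions $\phi_j$.* Comparing $w$ with $h_{2j-1}$, $h_{2j}$ and $h_{2j+1}$ gives

$$w-h_{2j}(\theta)\ge\operatorname{dist}(\theta,[2j,2j+1]).$$

While $\theta$ falls, we have $\phi_j\ge1$. Indeed, if $\theta\le R-1$, then $p-\theta+1=1$. If $\theta\ge R-1$, then $\phi_j\ge(\theta-R+1)+(R-\theta)=1$.

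While $\theta$ rises, we have $\phi_j\ge0$, and $\phi_j>1/4$ outside

$$I_j=[2j-\tfrac14,\ 2j+\tfrac54].$$

These intervals are disjoint. Moreover, $\phi_j=2j-\theta$ while $\theta$ rises through $[2j-1,2j]$.

*Step 3. The block $x$.* While $\theta$ rises through $[2j-\frac14,2j]$, set

$$x=\bar x-\big(\langle v_j,\bar x\rangle-\phi_j\big)_+\,v_j/\|v_j\|^2, \tag{6.1}$$

where $\bar x$ is the value of $x$ on entering this interval. Use the same formula with $v_*$ and $\phi_*$ for $\tau\in[R_0-\frac14,R_0]$. Keep $x$ constant elsewhere.

If $\|\bar x\|\le\|x_0\|$, then (3.1) shows that (6.1) starts at $\bar x$. It runs along the segment to $\pi_{v_j}(\bar x)$, so it preserves the bound on the norm. By induction, $x$ is continuous, and $|\langle v,x\rangle|\le1/4$ throughout for every vector $v$ of the program. Each rise of $\theta$ applies $\Phi$, and the final value is $\pi_{v_*}(\Phi^T(x_0))$.

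We check the $j$-th constraint (3.5). It is strict when $\phi_j>1/4$, so it suffices to consider $\theta$ rising through $I_j$. For $\theta\le2j$, formula (6.1) gives $\langle v_j,x\rangle=\min(\langle v_j,\bar x\rangle,\phi_j)$. On the rest of $I_j$, the block $x$ is constant and $\langle v_j,x\rangle\le0\le\phi_j$.

Likewise, (3.6) is strict for $\tau<R_0-\frac14$. Afterwards,

$$\langle v_*,x\rangle=\min\big(\langle v_*,\Phi^T(x_0)\rangle,\ \phi_*\big).$$

This proves feasibility and both assertions about (3.6).

*Step 4. Counting.* Cut the parameter interval at the integers and at the at most $rT+1$ points where $x$ starts moving. This gives at most $2RT+rT+1=(5r+4)T+1$ pieces, and the curve is affine on each.

The slacks are at most $qR_0$ in (3.2), at most $R^2+2$ in (3.3)–(3.5), and at most $R_0+1$ in (3.6)–(3.7). All these bounds are below $M$. ∎

### 6.3. Proof of lemma 3.3.

Fix one of the pieces just defined, and let primes denote derivatives in $\tau$. Throughout this piece, one inequality of (3.2) is tight for each $y_i^\pm$. Let $\alpha_i^\pm\in[0,q]$ be its slope. One inequality of (3.3) is also tight, say that of index $l$. Since $|\theta_i'|=1$, we have $|(y_i^\pm)'|\le q$ and $|w'|\le R-1$.

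For a trial speed $\sigma\in[0,1]$, we solve

$$\sigma z'=f+\sum_c\mu_c\nabla s_c$$

one block at a time. The last equation, in $\zeta$, will determine $\sigma$. Multipliers that are not mentioned are zero.

*The block $x$.* If $x$ moves under (6.1) with index $j$, then $x'=-v_j/\|v_j\|^2$ and the $j$-th constraint (3.5) is tight. Give it the multiplier $\nu=\sigma/\|v_j\|^2$. Otherwise put $\nu=0$. Define the multiplier $\nu_*$ of (3.6) in the same way. The equation in $x$ holds. Since the vectors of the program are nonzero integer vectors, $0\le\nu,\nu_*\le\sigma$.

*The coordinate $p$.* If $p'=1$, give the tight constraint $p\ge\theta-1$ the multiplier $\sigma-\nu$. If $p'=-1$, give the tight constraint $p\le\theta$ the multiplier $\sigma$. We have $\nu=0$ unless $p'=1$, so the equation in $p$ holds in all cases, including $p'=0$.

*The coordinate $w$.* Give the tight constraint (3.3) the multiplier

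$$\mu_w=R+\sigma w'-\nu\ge0 .$$

The equation in $w$ holds. Through their dependence on $\theta$, the constraints (3.3)–(3.5) contribute $\rho_D\nabla\theta_D$ to the right-hand side, where

$$\rho_D=-\sigma p'-l\mu_w-2j\nu,\qquad|\rho_D|\le1+(R-1)(2R-1)\le\gamma_D/2 .$$

*The coordinates $y_i^\pm$, for $i=D,\dots,1$.* Suppose that the constraints already treated contribute $\rho_i\nabla\theta_i$, with $|\rho_i|\le\gamma_i/2$. Give the two tight constraints (3.2) of level $i$ the multipliers

$$\mu_i^\pm=\gamma_i+\sigma(y_i^\pm)'\mp\rho_i .$$

The equations in $y_i^\pm$ hold. Since $q\le\gamma_i/2$, we have $0\le\mu_i^\pm\le2\gamma_i$. These two constraints contribute $\rho_{i-1}\nabla\theta_{i-1}$, where

$$\rho_{i-1}=-\alpha_i^+\mu_i^+-\alpha_i^-\mu_i^-,\qquad|\rho_{i-1}|\le4q\gamma_i=\gamma_{i-1}/2 .$$

This continues the induction.

*The coordinate $\zeta$.* The remaining equation is

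$$\sigma M=1+(\rho_0-\nu_*)/M. \tag{6.2}$$

Its right-hand side is affine in $\sigma$. It lies in $[1/2,3/2]$ for all $\sigma\in[0,1]$, because $|\rho_0|\le M/4$ and $\nu_*\le1$. The left-hand side runs from $0$ to $M>3/2$. Hence (6.2) has a solution $\sigma\in(0,1)$, and we traverse the piece with $\dot\tau=\sigma$.

At the end of the curve, take the multipliers of the last piece with $\sigma=0$, and give (3.7) the multiplier $M+\rho_0>0$. Then (3.8) holds with $\dot z=0$.

In all cases, the sum of the multipliers is at most

$$4\sum_{i=1}^D\gamma_i+2R+2+\tfrac54M\le4M .\qquad∎$$

### 6.4. Proof of proposition 3.4.

The values of $m$ and $n$ follow by counting. Taken in the order (3.7), (3.2), (3.3), (3.4), the gradients $\nabla s_c$ generate successively the coordinate directions $\zeta$, $y_i^\pm$, $w$ and $p$. Since the $v_j$ span $\mathbb R^N$, adding (3.5) generates all directions of $z$. Together with $a_\circ$, this gives full row rank.

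Let $\iota(z)=(1,\,z-z_0+f/\Gamma)$. Since $s_c$ is affine,

$$\langle a_c,\iota(z)\rangle=1-s_c(z)/G. \tag{6.3}$$

For $0\le t\le1/\Gamma$, put $\lambda(t)=-tb=t\Gamma\,\iota(z_0)$. Afterwards, let $\lambda$ be the image under $\iota$ of the motion of lemma 3.3. By (6.3) and lemma 3.2, the inner product of $\lambda(t)$ with every column lies in $[0,1]$. Thus $\lambda(t)\in C$.

The inclusion (2.2) holds on the first segment. On the rest, set

$$\mu_\circ=\Gamma-\sum_c\mu_c\Big(G-s_c(z_0)+\frac{\langle\nabla s_c,f\rangle}\Gamma\Big).$$

By (3.8) and (3.9),

$$\dot\lambda=-b-\mu_\circ a_\circ-\sum_cG\mu_c\,a_c .$$

We have $\langle\nabla\theta_i,f\rangle=0$ for $i\ge1$ and $\langle\nabla\tau,f\rangle=1/M$, so $|\langle\nabla s_c,f\rangle|\le\gamma_1+1\le\Gamma$. Therefore $\mu_\circ\ge\Gamma-G(G+1)=0$. By (6.3), every column with a positive coefficient has inner product $1$ with $\lambda$. Hence (2.2) holds almost everywhere.

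By theorem 8.1, this is the trajectory of the exact descent, and its iterates are the points where the velocity changes. The claims on $K$, on $\lambda_K$ and on the first column follow from lemma 3.2 and (6.3). The claims on size and construction time follow from (3.9) and $\log M=O(D\log q)$. ∎

### 6.5. Proof of lemma 3.6.

On the open segment from $\lambda_k$ to $\lambda_{k+1}$, each function $\langle a,\lambda\rangle$, $a\in\mathcal A$, is affine and at most $1$. The set of active columns is therefore constant there, and $d_k$ is orthogonal to these columns. By (2.2), $d_k+b$ lies in their span.

Thus $-d_k$ is the projection of $b$ onto the orthogonal complement of the active columns. The norms $\|d_k\|$ decrease strictly, so the $K$ open segments have different sets of active columns. This gives $K\le2^n$. It also shows that they lie in the relative interiors of different faces of the polytope $C$, and theorem 8.5 gives the second bound. ∎

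### 6.6. Proof of lemma 3.7.

We run the construction of [10] with the lattice reduction of theorem 8.4. Let $\alpha$ be the constant of that theorem, and put

$$e=m+1,\qquad\eta=1/(2H),\qquad Q=\alpha^{e(e+1)}(2H)^e,\qquad X^1=X .$$

If $X^i\ne0$, let $Y=X^i/\|X^i\|_{\ell^\infty}$. The lattice

$$\{(\kappa Y-P,\ \kappa\eta/Q):\kappa\in\mathbb Z,\ P\in\mathbb Z^e\}$$

has dimension $e+1$ and determinant $\eta/Q$. After clearing denominators, theorem 8.4 finds a nonzero vector of this lattice of norm at most $\alpha^e(\eta/Q)^{1/(e+1)}=\eta$. Since $\eta<1$, its coefficient $\kappa$ is nonzero. Changing the sign if necessary, we obtain $1\le\kappa\le Q$ and $P^i\in\mathbb Z^e$ such that

$$\|\kappa Y-P^i\|_{\ell^\infty}\le\eta,\qquad\|P^i\|_{\ell^\infty}\le Q .$$

Set $X^{i+1}=\|X^i\|_{\ell^\infty}(\kappa Y-P^i)$. This is an integer vector of smaller $\ell^\infty$ norm. It vanishes wherever $Y$ equals $0$ or $\pm1$, so its support is strictly smaller. The process reaches $0$ after $e'\le e$ steps.

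Let $\xi$ be an integer vector with $\|\xi\|_{\ell^1}\le H$. If $\langle\xi,P^i\rangle\ne0$, then $\langle\xi,X^i\rangle$ has the sign of $\langle\xi,P^i\rangle$, since $|\langle\xi,\kappa Y-P^i\rangle|\le1/2$. Otherwise it has the sign of $\langle\xi,X^{i+1}\rangle$. So $\langle\xi,X\rangle$ has the sign of the first nonzero $\langle\xi,P^i\rangle$, and it vanishes if there is none. Since $|\langle\xi,P^i\rangle|\le HQ$, the same is true of $\langle\xi,X'\rangle$ for

$$X'=\sum_{i=1}^{e'}(2HQ)^{e'-i}P^i .$$

This vector has the stated size. We used at most $e$ lattice reductions and $m^{O(1)}$ arithmetic operations, all on integers of $m^{O(1)}(\beta+\log H)$ bits. ∎

### 6.7. Proof of proposition 3.8.

An iteration makes its decisions only through the signs of linear forms in $X$. The signs of $X_0(1-\langle a,\lambda\rangle)$ give the active constraints. These determine the direction $d$, which is computable in time $L^{O(1)}$ by theorem 8.3. Comparing two ratios in (2.1) then amounts to testing the sign of another linear form in $X$.

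Consequently, there is an integer $B=L^{O(1)}$ such that all these forms, cleared of denominators, and all rows of all iteration matrices have $\ell^1$ norm at most $2^B$. The tests of the $i$-th iteration are then integer forms in the starting vector, of $\ell^1$ norm at most $2^{iB}$.

By lemma 3.7, the vector $X'$ has $X_0'>0$ and represents a point of $C$. By induction on $i\le k$, the vectors $X$ and $X'$ produce the same $i$-th matrix. Correctness follows by induction on $k$.

A product of $k$ iteration matrices has entries of absolute value at most $2^{kB}$. Hence, in every call with parameter $k$, the argument and all the data have $kL^{O(1)}$ bits. Apart from its two recursive calls, such a call takes time $O(k^{1+\varepsilon}L^{O(1)})$, with suspended calls kept on a stack. Summing over the recursion tree gives the result, because $\sum_i2^i(k/2^i)^{1+\varepsilon}=O(k^{1+\varepsilon})$. ∎

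### 6.8. Proof of theorems 2.1, 2.2 and 2.3.

*Step 1. Upper bounds.* Run algorithm 2.1 from $(1,0)$ with $k=1,2,4,\dots$, and apply the returned matrix to $(1,0)$. Stop when the direction at the resulting point vanishes, which happens for some $k<2K$. Proposition 3.8 gives item 1 of theorem 2.2.

By lemma 3.6, FINAL COLUMN belongs to EXPTIME. For fixed $m$, the same lemma with $\varepsilon=1/m$ gives the upper bound of theorem 2.3.

*Step 2. The reduction.* Apply proposition 3.1 to the universal machine of theorem 8.2. This fixes one program, so $N$ and $r$ are absolute constants from now on.

Let $\mathcal L$ be a language decided in time $t(\ell)\ge\ell+2$ on words of length $\ell$. By propositions 3.1 and 3.4, there is a constant $C_{\mathcal L}$ with the following property. Whenever

$$q^D\ge C_{\mathcal L}\,t(\ell)\log t(\ell), \tag{6.4}$$

the construction (3.9) turns a word of length $\ell$ into an instance whose answer is yes if and only if the word belongs to $\mathcal L$.

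For $\mathcal L\in$ EXPTIME, we can take $q=2$ and $D$ polynomial in $\ell$. This proves theorem 2.1.

*Step 3. Dependence on $K$ and $n$.* Choose $\alpha$ with $\max(1-\varepsilon,3/4)<\alpha<1$. By theorem 8.2, some language $\mathcal L$ is decidable in time $O(2^\ell)$ but not in time $O(2^{\alpha\ell})$. Condition (6.4) holds with $q=2$ and $D=\ell+O(\log\ell)$. Then

$$K\le2^\ell\ell^{O(1)},\qquad n=3\ell+O(\log\ell),\qquad L=\ell^{O(1)} .$$

Either running time in item 2 of theorem 2.2 would decide $\mathcal L$ in time $O(2^{\alpha\ell})$, a contradiction.

*Step 4. Fixed $m$.* Let $D=\lfloor(m-N-4)/2\rfloor$ and $q=2^\ell$. If the instance has only $m-1$ rows, replace $(A,b)$ by $(\operatorname{diag}(A,1),(b,0))$. This appends a zero coordinate to the trajectory. The instance has length $L=O(\ell2^\ell)$ and is built in time $O(2^{c_1\ell})$, where the exponent $c_1\ge1$ is absolute.

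Choose the constant of theorem 2.3 so that $c\ge c_1+(N+11)/2$. For $m\ge2c$, we then have

$$D-3\ge\max(c_1,\ m/2-c).$$

Take a language $\mathcal L$ decidable in time $O(2^{(D-1)\ell})$ but not in time $O(2^{(D-2)\ell})$. Condition (6.4) holds for all large $\ell$. An algorithm for FINAL COLUMN running in time $O(L^{m/2-c})$ would decide $\mathcal L$ in time

$$O\big((\ell2^\ell)^{D-3}\big)=O(2^{(D-2)\ell}),$$

a contradiction. ∎

### 6.9. Proof of proposition 2.4.

The directions $d_k$ and the vertices of $C$ have $L^{O(1)}$ bits. Along the trajectory, $g$ decreases at rate $\|d_k\|^2$. The endpoint is therefore reached before a computable time $t^*=2^{L^{O(1)}}$.

The resolvent of $\partial g$ with step $h$ is $\lambda\mapsto\Pi_C(\lambda-hb)$. Let $J$ be the smallest power of two such that $2t^*\|b\|/\sqrt J\le2^{-P-1}$. Starting from $0$, apply the resolvent $J$ times with $h=t^*/J$, and round each result with error at most $2^{-P-1}/J$.

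The resolvent is nonexpansive, so theorem 8.6 bounds the total error by $2^{-P}$. The counter and the current point have polynomially many bits, and each projection takes polynomial time by theorem 8.3. ∎

### 6.10. Proof of proposition 4.1.

For $t>0$ we have $\pi_{v_1}(t,0)=(t/2,t/2)$ and $\Phi(t,0)=(t/2,0)$. Hence $\Phi^T(x_0)=(2^{-T-3},0)$, and this point is fixed by $\pi_{v_*}$. By proposition 3.4, one coordinate of $\lambda_K$ equals $(1-2^T)/2^{T+3}$.

In the last round, the second projection moves $x$ during a parameter interval of length $2^{-T-3}$. The block $x$ is at rest just before and just after this interval, so its ends give consecutive iterates. Along the curve,

$$\|z'\|\le M+2Dq+R+2\le2M,\qquad M=288\,q\,(8q)^D .$$

The distance between these iterates is therefore positive and at most $2M\cdot2^{-T-3}$. ∎

## 7. Glossary of notations, definitions.

- **(i)** $t_+=\max(t,0)$, and $\operatorname{sign}$ takes values in $\{-1,0,1\}$.
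- **(ii)** $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$-th canonical vector.
- **(iii)** $\Pi_E$ is the Euclidean projection onto a closed convex set $E$. The function $\chi_E$ equals $0$ on $E$ and $+\infty$ elsewhere.
- **(iv)** $\operatorname{cone}$ denotes the set of nonnegative combinations, with $\operatorname{cone}\varnothing=\{0\}$.
- **(v)** EXPTIME is the class of problems decidable in time $2^{L^{O(1)}}$. PSPACE is the class of problems decidable in space $L^{O(1)}$.
- **(vi)** Exponents written $O(1)$ are absolute constants, except in (v). Multiplicative constants may depend on $\varepsilon$, on the simulated machine, and on $m$ when $m$ is fixed.

## 8. Mathematical background.

**THEOREM 8.1 (Exact descent)** [26, Propositions 3.13–3.15 and Lemma 6.7]. *From any point of $C$, iteration (2.1) is well defined and stops at a minimizer of $g$. The norms $\|d_k\|$ decrease strictly. The curve that runs from $\lambda_k$ to $\lambda_{k+1}$ with velocity $d_k$, and then stays at $\lambda_K$, satisfies $\dot\lambda\in-\partial g(\lambda)$. Along it, $g$ decreases at rate $\|d_k\|^2$.*

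By monotonicity of $\partial g$, the distance between two Lipschitz solutions of this inclusion is nonincreasing. The solution from a given starting point is therefore unique.

**THEOREM 8.2 (Universal simulation and time hierarchy)** [12, 13]. *There is a multitape machine $U$ with the following property. For every multitape machine $\mathcal M$ there is a word $\langle\mathcal M\rangle$ such that $U$ accepts $\langle\mathcal M\rangle\omega$ if and only if $\mathcal M$ accepts $\omega$. If $\mathcal M$ halts within $t\ge|\omega|+2$ steps, then $U$ halts within $O(t\log t)$ steps. Moreover, for every integer $\alpha'\ge1$ and every $0<\alpha<\alpha'$, some language is decidable in time $O(2^{\alpha'\ell})$ but not in time $O(2^{\alpha\ell})$.*

**THEOREM 8.3 (Quadratic programming)** [14]. *Convex quadratic programs with rational data can be solved exactly in polynomial time.*

**THEOREM 8.4 (Fast lattice reduction)** [22]. *There is an absolute integer $\alpha\ge2$ with the following property. Given a basis of a lattice $\Lambda\subset\mathbb Z^d$ of rank $d$, with entries of $\beta$ bits, one can find a nonzero vector of $\Lambda$ of norm at most $\alpha^{d-1}(\det\Lambda)^{1/d}$ in time $O(d^{O(1)}\beta^{1+\varepsilon})$, for any fixed $\varepsilon\in(0,1)$.*

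We also use the classical fact that integers of $\beta$ bits can be multiplied and divided in time $O(\beta^{1+\varepsilon})$.

**THEOREM 8.5 (Upper bound theorem)** [20]. *For fixed $m$, an $m$-dimensional polytope with at most $2n$ facets has $O(n^{\lfloor m/2\rfloor})$ faces.*

**THEOREM 8.6 (Exponential formula)** [7]. *The solution to (2.2) satisfies*

$$\big\|\lambda(t)-(I+\tfrac tJ\partial g)^{-J}(0)\big\|\le2t\|b\|/\sqrt J\qquad\text{for all }t>0\text{ and all integers }J\ge1 .$$
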